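\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A direct proof of the optimal density bounds\\ for reflecting diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider Brownian motion with normal reflection in a smooth domain and with a measurable drift bounded by a given constant. A theorem of Qian and Xu identifies the drifts which make the transition density at a prescribed point largest and smallest, by means of an HJB equation with a Dirac terminal value. We give a short proof. It consists of one application of It\^o's formula and one limit, in which the transition density serves as the test function for the Dirac mass. The domain may be unbounded, in which case solutions of the HJB equation are understood to be bounded at infinity. Uniqueness of the solution follows from the same argument. The existence of the solution and the continuity of the density, which the statement presupposes, are proved separately.
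\end{abstract}

\noindent\textbf{Keywords:} Reflecting diffusion, Transition density, Comparison theorem, HJB equation, Verification argument.

\medskip
\noindent\textbf{MSC(2020):} Primary: 60H10, 60J60; Secondary: 35K58, 93E20.

\section{Introduction}

How large, and how small, can a drift bounded by $\kappa\ge0$ make the density of a Brownian motion at a given time $T$ and a given point $y$? In $\mathbb{R}^n$ the extremal drifts point straight towards $y$ and straight away from $y$, see Qian and Zheng \cite{QZ} and Qian, Russo and Zheng \cite{QRZ}. Ba\~nos and Kr\"uhner \cite{BK} obtained the bounds for path dependent drifts, by controlling the probabilities of small balls.

A reflecting boundary destroys the radial symmetry. Let $G\subseteq\mathbb{R}^n$ be a domain, not necessarily bounded, with smooth boundary and outer unit normal $\nu$. For a bounded Borel vector field $b$ on $[0,\infty)\times\bar G$, the reflecting diffusion started from $x\in\bar G$ at time $t$ is the continuous $\bar G$-valued weak solution of
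\begin{equation}\label{eq:sde}
dX_r=b(r,X_r)\,dr+dB_r-\nu(X_r)\,dL_r\quad(r\ge t),\qquad X_t=x.
\end{equation}
Here $B$ is a Brownian motion, and $L$ is a continuous nondecreasing process with $dL$ carried by $\{r:X_r\in\partial G\}$. We take the process as given (see \cite{SV,FT} for constructions of reflecting diffusions) and write $\mathbb{E}$ for its expectation. The density of $X_r$ is denoted by $q_b(t,x;r,\cdot)$. Its value at a point always refers to the version for which $q_b(t,x;r,z)$ is continuous in $(r,z)\in(t,\infty)\times\bar G$.

Qian and Xu \cite{QX} described the extremal drifts through the Hamilton--Jacobi--Bellman (HJB) problem
\begin{equation}\label{eq:hjb}
\begin{cases}
\partial_tu+\frac12\Delta u+\beta|\nabla u|=0 & \text{in }[0,T)\times G,\\
\partial_\nu u=0 & \text{on }[0,T)\times\partial G,\\
u(t,\cdot)\to\delta_y & \text{as }t\uparrow T,
\end{cases}
\end{equation}
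with $\beta=\pm\kappa$. They work with the weak solution without specifying a class, so we fix the meaning here. Put $Q=[0,T)\times\bar G$. Local properties on $Q$ refer to its compact subsets, which may meet $\partial G$ and $\{t=0\}$. A \emph{solution} of (\ref{eq:hjb}) is a continuous function $u$ on $Q$, with $\nabla u\in L^2_{\mathrm{loc}}(Q)$, such that
\begin{itemize}
\item[(a)] $\iint_Q\big(u\,\partial_t\varphi+\frac12\nabla u\cdot\nabla\varphi-\beta|\nabla u|\varphi\big)=0$ for all $\varphi\in C_c^\infty((0,T)\times\bar G)$;
\item[(b)] $\int_Gu(t,z)\varphi(z)\,dz\to\varphi(y)$ as $t\uparrow T$, for all $\varphi\in C_c(\bar G)$;
\item[(c)] $u$ is bounded on $[0,T)\times(\bar G\setminus K)$ for some compact set $K\subseteq\bar G$.
\end{itemize}
Condition (c) is void if $G$ is bounded. In general some condition at infinity is needed for uniqueness, as Tychonoff's example shows for $G=\mathbb{R}$ and $\kappa=0$. Our purpose is to give a simple proof of the following result, which is \cite[Theorem 1]{QX}.

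\begin{thm}\label{thm:main}
Let $\kappa\ge0$, $T>0$ and $y\in\bar G$. Denote by $u^\pm$ the unique solution of (\ref{eq:hjb}) with $\beta=\pm\kappa$, in the sense of \textup{(a)--(c)}, and set
\[
b^\pm_\kappa=\pm\kappa\frac{\nabla u^\pm}{|\nabla u^\pm|},
\]
with $b_\kappa^\pm=0$ where $\nabla u^\pm=0$ or $t\ge T$. Then, for every Borel vector field $b$ with $|b|\le\kappa$,
\begin{equation}\label{eq:main}
u^-(t,x)=q_{b_\kappa^-}(t,x;T,y)\le q_b(t,x;T,y)\le q_{b_\kappa^+}(t,x;T,y)=u^+(t,x)
\end{equation}
for all $0\le t<T$ and $x\in\bar G$.
\end{thm}

At $t=T$ the three transition laws are the same point mass, so there is nothing to prove. The proof will show that the value $0$ in the definition of $b^\pm_\kappa$ may be replaced by any Borel choice bounded by $\kappa$.

The argument in \cite[\S2]{QX} first derives a perturbation formula for $q_{b+c}-q_b$, with $b$ smooth, from the Cameron--Martin formula, the law of the conditioned diffusion and Gaussian bounds. It then regularizes the HJB equation, applies Nash's theory to the differentiated equation, and identifies $u^\pm$ with $q_{b^\pm_\kappa}$ through uniqueness for a linear problem with a measurable drift and Dirac data.

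None of these steps is needed. Before time $T$ the function $u^\pm$ is a classical solution, so by It\^o's formula $u^+(r,X_r)$ is a supermartingale and $u^-(r,X_r)$ is a submartingale, whatever the admissible drift. Each is a martingale for its own drift $b_\kappa^\pm$. On the other hand
\[
\mathbb{E}\,u^\pm(r,X_r)=\int_Gu^\pm(r,z)\,q_b(t,x;r,z)\,dz\longrightarrow q_b(t,x;T,y)\qquad\text{as }r\uparrow T,
\]
because the first factor tends to $\delta_y$ and the second is continuous. All four relations in (\ref{eq:main}) follow at once, and so does the uniqueness of $u^\pm$. We never differentiate $q_b$, and we do not approximate the drift, the nonlinearity or the Dirac mass.

The first half of this reasoning is the classical verification argument of stochastic control \cite[Chapter VI]{FR}, which is applied in \cite[\S5]{QX} to a different problem, with a discounted running cost. The second half is a probabilistic form of the use of Green's identity to identify a fundamental solution with that of the adjoint equation \cite[Chapter 1]{Fr}. Our contribution is the observation that together they prove Theorem \ref{thm:main}, with no uniformity assumption on $\partial G$.

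Section \ref{sec:proof} contains the proof. Like \cite{QX}, it starts from the two facts that give the statement its meaning: the density $q_b$ has a continuous version, and (\ref{eq:hjb}) has a weak solution. These are treated as known in \cite{QX}. Since the usual references do not state them for Dirac data and arbitrary smooth domains, we prove them in Section \ref{sec:background}. A reader who grants them may stop at the end of Section \ref{sec:proof}.

\section{Optimal bounds by It\^o's formula}\label{sec:proof}

We begin by checking that It\^o's formula applies to a weak solution. This requires only the local $L^p$ and Schauder theory of the heat equation, in the following form (see \cite[Chapter IV, and Lemma II.3.3]{LSU}). Suppose that $v,\nabla v\in L^2_{\mathrm{loc}}(Q)$, and that $\partial_tv+\frac12\Delta v=f$ and $\partial_\nu v=0$ hold weakly.
\begin{itemize}
\item[(R1)] If $f\in L^p_{\mathrm{loc}}(Q)$ with $2\le p<\infty$, then $\nabla v\in L^m_{\mathrm{loc}}(Q)$ whenever $\frac1m>\frac1p-\frac1{n+2}$. If $p>n+2$, then $\nabla v$ is locally H\"older continuous on $Q$.
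\item[(R2)] If $f$ is locally H\"older continuous on $Q$, then $v$ has a version in $C^{1,2}(Q)$, which satisfies the equation and the boundary condition pointwise.
\end{itemize}

\begin{lem}\label{lem:reg}
If $u,\nabla u\in L^2_{\mathrm{loc}}(Q)$ and \textup{(a)} holds, then $u$ has a version in $C^{1,2}(Q)$, which satisfies the first two lines of (\ref{eq:hjb}) pointwise.
\end{lem}

\begin{proof}
The right-hand side $f=-\beta|\nabla u|$ inherits any integrability or H\"older continuity of $\nabla u$. Starting from $p=2$, finitely many applications of (R1) therefore show that $f$ is locally H\"older continuous. Now apply (R2).
\end{proof}

The next lemma deals with the Dirac mass.

\begin{lem}\label{lem:limit}
Let $u$ be a continuous function on $Q$ satisfying \textup{(b)} and \textup{(c)}, and let $X$ solve (\ref{eq:sde}) with $t<T$. Then
\[
\lim_{r\uparrow T}\mathbb{E}\,u(r,X_r)=q_b(t,x;T,y).
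\]
\end{lem}

\begin{proof}
Write $\rho_r=q_b(t,x;r,\cdot)$ and let $t<r_j\uparrow T$. Take $\zeta\in C_c(\bar G)$ with $0\le\zeta\le1$ and $\zeta=1$ on $K\cup\{y\}$. By (b), the functionals
\[
\Lambda_j(\varphi)=\int_Gu(r_j,z)\zeta(z)\varphi(z)\,dz,\qquad\varphi\in C(\supp\zeta),
\]
satisfy $\Lambda_j(\varphi)\to\varphi(y)$. Their norms are thus bounded, by the Banach--Steinhaus theorem. Since $\rho_{r_j}\to\rho_T$ uniformly on $\supp\zeta$,
\[
\mathbb{E}\big[\zeta(X_{r_j})u(r_j,X_{r_j})\big]=\Lambda_j(\rho_T)+\Lambda_j(\rho_{r_j}-\rho_T)\longrightarrow\rho_T(y).
\]
If $G$ is bounded, take $\zeta=1$ and the proof is finished. Otherwise let $M$ be a bound for $|u|$ in (c). Then
\[
\limsup_{j\to\infty}\big|\mathbb{E}\,u(r_j,X_{r_j})-\rho_T(y)\big|\le M\lim_{j\to\infty}\mathbb{E}\big[1-\zeta(X_{r_j})\big]=M\,\mathbb{E}\big[1-\zeta(X_T)\big],
\]
and the right-hand side tends to zero as $\zeta\uparrow1$.
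\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Let $u^\pm$ be any solution of (\ref{eq:hjb}) with $\beta=\pm\kappa$, and let $X$ solve (\ref{eq:sde}) with $|b|\le\kappa$. The function
\[
\Gamma_b^\pm=\kappa|\nabla u^\pm|\mp b\cdot\nabla u^\pm
\]
is nonnegative on $Q$, and it vanishes identically if $b=b_\kappa^\pm$. By Lemma \ref{lem:reg} we may apply It\^o's formula on $[t,r]$ for any $r<T$. The Neumann condition removes the $dL$ term, and the equation gives
\[
u^\pm(r,X_r)=u^\pm(t,x)\mp\int_t^r\Gamma_b^\pm(s,X_s)\,ds+\int_t^r\nabla u^\pm(s,X_s)\cdot dB_s.
\]
Stop when $|X|$ first reaches $k>|x|$, so that the stochastic integral has mean zero, and take expectations. By continuity and (c), $u^\pm$ is bounded on $[t,r]\times\bar G$. Letting $k\to\infty$, with bounded convergence on the left and monotone convergence on the right, we get
\[
\mathbb{E}\,u^\pm(r,X_r)=u^\pm(t,x)\mp\mathbb{E}\int_t^r\Gamma_b^\pm(s,X_s)\,ds.
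\]
Now let $r\uparrow T$. By Lemma \ref{lem:limit} and monotone convergence,
\begin{equation}\label{eq:gap}
q_b(t,x;T,y)=u^\pm(t,x)\mp\mathbb{E}\int_t^T\Gamma_b^\pm(s,X_s)\,ds.
\end{equation}
Hence $u^-(t,x)\le q_b(t,x;T,y)\le u^+(t,x)$, with equality on the left for $b=b_\kappa^-$ and on the right for $b=b_\kappa^+$. This is (\ref{eq:main}). In particular any solution equals $\max_{|b|\le\kappa}q_b(\cdot,\cdot;T,y)$ if $\beta=\kappa$, and the corresponding minimum if $\beta=-\kappa$, so the solution is unique. \qed

\medskip
Formula (\ref{eq:gap}) also gives the exact loss incurred by a drift which is not optimal. The Markov property is used neither here nor in Lemma \ref{lem:density} below. Thus $u^-$ and $u^+$ still bound the density of $X_T$ at $y$ when $b(r,X_r)$ is replaced by any progressively measurable process bounded by $\kappa$.

\section{Existence of the density and of the solution}\label{sec:background}

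In this section we verify the two facts presupposed in Theorem \ref{thm:main}. Both are reduced to the heat equation without drift in a bounded domain. The methods are standard: successive gains of integrability, as in \cite{BKR}, and Duhamel iteration, as in the parametrix method \cite{Fr}. For viscous Hamilton--Jacobi equations in $\mathbb{R}^n$ with measures as data, see \cite{BSW}.

Given $y\in\bar G$, choose a small open ball $U$ centred at $y$ and a bounded smooth domain $D\subseteq G$ with $D\cap U=G\cap U$. Choose also $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, $\chi=1$ near $y$ and $\partial_\nu\chi=0$ on $\partial G$. (If $y\in\partial G$, use normal coordinates and multiply a tangential cut-off by a normal cut-off which is constant near the boundary.) Products with $\chi$ are extended by zero outside $U$.

Let $h(t,x,z)$ be the Neumann heat kernel of $\frac12\Delta$ in $D$, and let $P_t$ be its semigroup. We use the following classical properties (see \cite{EI} for the estimates). The kernel is symmetric and smooth on $(0,\infty)\times\bar D\times\bar D$, we have $P_tf\to f$ uniformly as $t\downarrow0$ for $f\in C(\bar D)$, and
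\begin{equation}\label{eq:kernel}
0\le h(t,x,z)\le C\gamma_t(x-z),\qquad|\nabla_xh(t,x,z)|\le Ct^{-1/2}\gamma_t(x-z)
\end{equation}
for $0<t\le T$. Here $\gamma_t(x)=(2\pi ct)^{-n/2}e^{-|x|^2/(2ct)}$ for some $c>0$, so that $\gamma_s*\gamma_t=\gamma_{s+t}$. Constants may depend on $D$, $T$, $\kappa$ and the cut-off functions.

\subsection{Continuity of the density}

\begin{lem}\label{lem:density}
Let $X$ solve (\ref{eq:sde}) with $|b|\le\kappa$. Then $X_r$ has a density $\rho(r,\cdot)$ for every $r>t$, and $\rho$ can be chosen continuous on $(t,\infty)\times\bar G$.
\end{lem}

\begin{proof}
We may take $t=0$ and, since $T$ is arbitrary, work on $(0,T]\times\bar G$. Let $\eta(s,z)=\theta(s)\chi(z)$, where $\theta\ge0$ is smooth and vanishes near $0$. The processes
\[
a_s=\big(\partial_s\eta+\tfrac12\Delta\eta+b\cdot\nabla\eta\big)(s,X_s),\qquad A_s=(\eta b+\nabla\eta)(s,X_s)
\]
are bounded, and they vanish unless $(s,X_s)\in\supp\eta$. For $f\in C(\bar D)$ the function $\eta(s,\cdot)P_{r-s}f$ satisfies the Neumann condition on $\partial G$. Applying It\^o's formula to it on $[0,r-\varepsilon]$ and letting $\varepsilon\downarrow0$ with the help of (\ref{eq:kernel}), we find
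\[
\mathbb{E}\big[\eta(r,X_r)f(X_r)\big]=\mathbb{E}\int_0^r\big[a_sP_{r-s}f(X_s)+A_s\cdot\nabla P_{r-s}f(X_s)\big]\,ds.
\]
By Fubini's theorem, the measure $\eta(r,z)\mathbb{P}(X_r\in dz)$ has the density
\begin{equation}\label{eq:density}
\int_0^r\mathbb{E}\big[a_sh(r-s,X_s,z)+A_s\cdot\nabla_xh(r-s,X_s,z)\big]\,ds.
\end{equation}
As $y$ and $\theta$ are arbitrary, every $X_r$ has a density $\rho(r,\cdot)$, which can be taken jointly measurable. Moreover (\ref{eq:kernel}) gives
\[
\eta\rho\le C\,N*(\rho\mathbf{1}_{\supp\eta})\quad\text{a.e.},\qquad N(s,z)=s^{-1/2}\gamma_s(z)\mathbf{1}_{\{0<s\le T\}},
\]
where the convolution is in space and time.

Since $\int N(s,z)^p\,dz=Cs^{-(p+n(p-1))/2}$, we have $N\in L^p(\mathbb{R}^{n+1})$ for $1\le p<\frac{n+2}{n+1}$, and in particular for $p=\frac{n+3}{n+2}$. By Young's inequality, $\rho\in L^m_{\mathrm{loc}}$ implies $\rho\in L^{m'}_{\mathrm{loc}}$ when $\frac1{m'}=\frac1m-\frac1{n+3}\ge0$. Starting from $m=1$, we find after $n+3$ steps that $\rho\in L^\infty_{\mathrm{loc}}((0,T]\times\bar G)$.

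It follows that the part of (\ref{eq:density}) with $s>r-\varepsilon$ is $O(\sqrt\varepsilon)$, uniformly in $(r,z)$. The remaining part is continuous in $(r,z)$ by dominated convergence. Hence (\ref{eq:density}) is continuous. This gives continuous local versions of $\rho$, which necessarily agree where they overlap.
\end{proof}

\subsection{A solution of the HJB equation}

\begin{lem}\label{lem:exist}
For $\beta=\pm\kappa$, problem (\ref{eq:hjb}) has a solution in the sense of \textup{(a)--(c)}.
\end{lem}

\begin{proof}
We construct $w(t,x)=u(T-t,x)$. First we solve the equation up to a bounded error. On $(0,T]\times\bar D$ define $F_0=0$ and
\[
v_k(t,\cdot)=h(t,\cdot,y)+\int_0^tP_{t-s}F_k(s,\cdot)\,ds,\qquad F_{k+1}=\beta|\nabla v_k|.
\]
Then
\begin{equation}\label{eq:iter}
|F_{k+1}-F_k|(t,x)\le C_k\,t^{(k-1)/2}\gamma_t(x-y).
\end{equation}
For $k=0$ this is (\ref{eq:kernel}). The induction step follows from $|F_{k+2}-F_{k+1}|\le\kappa|\nabla(v_{k+1}-v_k)|$, from (\ref{eq:kernel}), and from $\int_0^t(t-s)^{-1/2}s^{(k-1)/2}ds=c_kt^{k/2}$. Summing (\ref{eq:iter}) over $k\le n$, we see that $V=v_{n+1}$ satisfies
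\begin{equation}\label{eq:V}
|V(t,x)-h(t,x,y)|\le Ct^{1/2}\gamma_t(x-y),\qquad|\nabla V(t,x)|\le Ct^{-1/2}\gamma_t(x-y).
\end{equation}
By Duhamel's formula and $\partial_\nu\chi=0$, the function $v=\chi V$ is, for $t>0$, a weak solution in $G$ of
\[
\partial_tv-\tfrac12\Delta v=\beta|\nabla v|+g,\qquad\partial_\nu v=0,
\]
where
\[
g=\chi F_{n+1}-\nabla\chi\cdot\nabla V-\tfrac12V\Delta\chi-\beta|\nabla v|.
\]
Near $y$ we have $g=F_{n+1}-F_{n+2}$, which is bounded by (\ref{eq:iter}). Away from $y$ each term of $g$ is bounded, owing to the Gaussian factors, and $g=0$ outside $U$. Thus $M=\sup|g|$ is finite and $g\in L^2((0,T)\times G)$.

Next we remove the error. The spectral theorem for the Neumann Laplacian of $G$ gives, for each $f\in L^2((0,T)\times G)$, a unique weak solution
\[
\phi=Sf\in L^2(0,T;H^1(G))\cap H^1(0,T;L^2(G))
\]
of $\partial_t\phi-\frac12\Delta\phi=f$, $\partial_\nu\phi=0$, $\phi(0)=0$. Write $\|\cdot\|$ for the norm of $L^2(G)$. Testing with $\phi$ gives, for $\lambda>0$,
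\[
\frac{d}{dt}\|\phi\|^2+\|\nabla\phi\|^2=2\int_Gf\phi\le\lambda\|\phi\|^2+\lambda^{-1}\|f\|^2.
\]
So $\nabla S$ has norm at most $\lambda^{-1/2}$ on $L^2(e^{-\lambda t}dt\,dx)$. For $\lambda>\kappa^2$ the map
\[
f\longmapsto\beta\big(|\nabla v+\nabla Sf|-|\nabla v|\big)-g
\]
is therefore a contraction of this space. Let $f$ be its fixed point, and put $\phi=Sf$ and $w=v+\phi$. Then $\partial_tw-\frac12\Delta w=\beta|\nabla w|$ and $\partial_\nu w=0$ weakly. Hence $u(t,x)=w(T-t,x)$ satisfies the hypotheses of Lemma \ref{lem:reg}, and we take its continuous version.

It remains to check (b) and (c). We have $|f|\le\kappa|\nabla\phi|+M$. The function $\psi=(\phi-Mt)^+$ belongs to $H^1(G)$ for a.e.\ $t$, and $M\psi\le\phi^2/t$ is integrable over $G$. Testing with $\psi$ gives
\[
\frac{d}{dt}\|\psi\|^2+\|\nabla\psi\|^2=2\int_G(f-M)\psi\le2\kappa\int_G|\nabla\psi|\,\psi\le\|\nabla\psi\|^2+\kappa^2\|\psi\|^2.
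\]
Since $\|\psi(t)\|\le\|\phi(t)\|\to0$ as $t\downarrow0$, Gronwall's inequality yields $\psi=0$. The same argument applies to $-\phi$, so $|\phi|\le Mt$. Together with (\ref{eq:V}) this gives
\[
|w(t,x)-\chi(x)h(t,x,y)|\le Ct^{1/2}\gamma_t(x-y)+Mt
\]
almost everywhere, and then everywhere on $(0,T]\times\bar G$ by continuity. Condition (c) follows with $K=\bar G\cap\bar U$. Finally, for $\varphi\in C_c(\bar G)$, the symmetry of $h$ gives
\[
\int_Gw(t,x)\varphi(x)\,dx=P_t(\chi\varphi)(y)+O(\sqrt t)\longrightarrow\varphi(y)\qquad\text{as }t\downarrow0,
\]
which is (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} D. Ba\~nos and P. Kr\"uhner, Optimal bounds for the densities of solutions of SDEs with measurable and path dependent drift coefficients, arXiv:1408.2386.

\bibitem{BSW} M. Ben-Artzi, P. Souplet and F. B. Weissler, The local theory for viscous Hamilton--Jacobi equations in Lebesgue spaces, \emph{J. Math. Pures Appl.} 81 (2002), 343--378.

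\bibitem{BKR} V. I. Bogachev, N. V. Krylov and M. R\"ockner, On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions, \emph{Comm. Partial Differential Equations} 26 (2001), 2037--2080.

\bibitem{EI} S. D. Eidel'man and S. D. Ivasishen, Investigation of the Green matrix for a homogeneous parabolic boundary value problem, \emph{Trans. Moscow Math. Soc.} 23 (1970), 179--242.

\bibitem{FR} W. H. Fleming and R. W. Rishel, \emph{Deterministic and Stochastic Optimal Control}, Springer, 1975.

\bibitem{Fr} A. Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{FT} M. Fukushima and M. Tomisaki, Construction and decomposition of reflecting diffusions on Lipschitz domains with H\"older cusps, \emph{Probab. Theory Related Fields} 106 (1996), 521--557.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

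\bibitem{QRZ} Z. Qian, F. Russo and W. Zheng, Comparison theorem and estimates for transition probability densities of diffusion processes, \emph{Probab. Theory Related Fields} 127 (2003), 388--406.

\bibitem{QX} Z. Qian and X. Xu, Optimal probabilities and controls for reflecting diffusion processes, arXiv:1808.04734 (2018).

\bibitem{QZ} Z. Qian and W. Zheng, Sharp bounds for transition probability densities of a class of diffusions, \emph{C. R. Acad. Sci. Paris, Ser. I} 335 (2002), 953--957.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, Diffusion processes with boundary conditions, \emph{Comm. Pure Appl. Math.} 24 (1971), 147--225.

\end{thebibliography}

\end{document}
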